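# Adapting Without Harm: Label-Free Baseline-Relative Guarantees on Continual Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static certificate for test-time adaptation (TTA) covers one update on one IID target. Deployed systems receive inputs one at a time, from domains that drift, mix and recur. We construct a gate that decides on each input as it arrives and never observes a target label. It requires only a credal set of label conditionals with finite pseudo-dimension $d$; the adapted models are unrestricted. On every stream, including an adaptive adversarial one, its excess Gibbs loss over the baseline, summed over its whole lifetime, never exceeds a prescribed $\varepsilon$. On independent streams it also attains the largest improvement that could be certified with exact knowledge of each round's input law, up to $\widetilde O(\sqrt{\kappa dT})$ in $T$ rounds. Here $\kappa$ is at most the number of hidden domains, and any number of obliviously planted inputs may be interleaved. The gate knows neither the domains, the planted rounds, $\kappa$ nor $T$, and the cost of safety is polylogarithmic in $1/\varepsilon$. The rate is optimal up to logarithms, even among gates with no safety requirement. The results are statistical; the gate is not computationally efficient.

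## 1 Introduction

TTA methods keep changing a model while it serves predictions (Wang et al., 2021). They are particularly unstable under mixed domains and small batches (Niu et al., 2023). Ariq et al. (2026) propose deploying an update only when its target excess risk over a fixed baseline is certified to be negative. Their certificates use an IID target sample collected before the decision, and they identify arbitrary continual streams and unrestricted adapted networks as beyond their reach.

We study the stream version of their paired quantity,

$$G_T(f)=\sum_{t\le T}\mathbb E_{Y\sim f(\cdot\mid x_t),\,a\sim\rho_t}\big[\ell(h_0(x_t),Y)-\ell(a,Y)\big]. \tag{1}$$

Here $h_0$ is the baseline, $\rho_t$ is the deployed randomized prediction, and the label conditional $f$ is known only to lie in a set $V$. We ask whether a gate can keep $G_T$ essentially nonnegative on every stream and still collect the improvement available in each hidden domain.

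The two obvious approaches fail. Certifying inputs separately can reject everything, even when the aggregate improvement is large and certain (Proposition 1). Running an online learner over $V$ requires finite sequential complexity, which even thresholds on the line lack.

This paper gives (i) one gate with both properties for every $V$ of finite pseudo-dimension; (ii) a lower bound matching its dependence on dimension, number of domains and time, up to logarithms; and (iii) a guarantee from source labels alone, relative to an oracle that knows the true conditional. The construction builds on recursive covers (Blanchard, 2025) and phased aggression (Even-Dar et al., 2008). Its main new component uses the unlabeled, contaminated past to bound how much plausible conditionals can disagree on the inputs about to arrive.

## 2 Setting and Benchmark

Let $\mathcal Y=\{1,\dots,p\}$ with $p\ge2$, let $\mathcal A$ be a finite set of predictions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$. Before deployment, source data fix $h_0:\mathcal X\to\mathcal A$ and a nonempty credal set $V$ of conditionals $f(y\mid x)$. Suprema over $V$ are assumed measurable; countability suffices. Define the gain

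$$g(x,a,f)=\sum_y f(y\mid x)\{\ell(h_0(x),y)-\ell(a,y)\}\in[-1,1],$$

extended linearly to distributions over $a$. Then $G_T(f)=\sum_{t\le T}g(x_t,\rho_t,f)$.

Before round $t$, an adaptation method supplies a *menu* $\mathcal M_t(x)\subseteq\mathcal A$ containing $h_0(x)$. The menu may depend arbitrarily on the past. Accept-or-retain is the case $\mathcal M_t(x)=\{h_0(x),h_t(x)\}$, where $h_t$ is any adapted model. If $\mathcal M_t(x)=\mathcal A$, the gate is itself the adaptation method. A *gate* observes $x_t$ and outputs a distribution $\rho_t$ on $\mathcal M_t(x_t)$. It receives no feedback.

A gate is *$\varepsilon$-safe* if $G_T(f)\ge-\varepsilon$ for every $T$, every $f\in V$, every sequence of inputs and menus, and every outcome of its internal coins. The tolerance $\varepsilon$ is a total, not a per-round rate.

A stream is *independent* if each $x_t$ is drawn from a fixed law $Q_t$, independently of everything before it. The laws are arbitrary and may be point masses. The benchmark for round $t$ is

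$$\mathrm{OPT}_t=\sup_{\rho}\ \inf_{f\in V}\ \mathbb E_{x\sim Q_t}\,g(x,\rho(x),f)\in[0,1], \tag{2}$$

where $\rho$ ranges over all randomized predictors that respect the menu. No certificate valid throughout $V$ can promise a larger improvement under $Q_t$, even if $Q_t$ is known exactly.

For a nonempty set $I$ of rounds and any common dominating measure $\mu$, put

$$\kappa(I)=\int\max_{t\in I}\frac{dQ_t}{d\mu}\,d\mu\ \ge 1. \tag{3}$$

This coverability coefficient is an effective number of domains:

- If the laws in $I$ are mixtures of $K$ domains, in any order, then $\kappa(I)\le K$.
- If their densities relative to some unknown law are at most $K$, then $\kappa(I)\le K$.
- If they drift, then $\kappa(I)$ is at most one plus their path length in total variation.

**Proposition 1 (Limits of any gate).** *(i) If the input law and menu are constant, every gate satisfies $\inf_f\mathbb E\,G_T(f)\le T\,\mathrm{OPT}_1$.*

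*(ii) There is a problem with two inputs in which the uniform law has $\mathrm{OPT}=1/4$, yet a $0$-safe gate never leaves the baseline. If $T/2$ copies of one input precede $T/2$ copies of the other, every $\varepsilon$-safe gate has $\inf_fG_T(f)\le2\varepsilon$.*

*Proof.* For (i), averaging the gate's rule over rounds and histories gives a predictor in (2).

For (ii), use labels $\{0,1\}$, zero–one loss and $h_0\equiv1$. Let $V=\{f_1,f_2\}$, where $f_k(1\mid x)=\frac34\mathbf 1\{x=k\}$. Predicting $0$ at $x$ gains $-1/2$ under $f_x$ and $1$ under the other conditional. Under the uniform law, always predicting $0$ gains $1/4$ for both conditionals, and averaging over them shows that this is optimal. The first deviation from the baseline makes one cumulative gain negative. On the sorted stream, safety under $f_1$ limits the total deviation probability in the first half to $2\varepsilon$, so $G_T(f_2)\le2\varepsilon$. ∎

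Thus a positive $\varepsilon$ is necessary, and (2) cannot be replaced by the value of the pooled stream.

## 3 Stream Certificates

**Assumption 1 (Finite dimension).** The sets $\{(x,y,r):f(\{1,\dots,y\}\mid x)\ge r\}$, for $f\in V$, have VC dimension at most $d$, where $d\ge1$.

For binary labels this is the usual pseudo-dimension. For example, ReLU networks with $N$ weights and a sigmoid output have $d=O(N\cdot\mathrm{depth}\cdot\log N)$ (Bartlett et al., 2019). The assumption does not restrict the baseline or the adapted models.

**Theorem 1 (Safe and near-optimal adaptation).** *Under Assumption 1, for all $\varepsilon,\delta\in(0,1)$ there is a gate, depending only on $(V,d,\ell,h_0,\varepsilon,\delta)$, with the following properties.*

*(a) It is $\varepsilon$-safe.*

*(b) For every independent stream, every $T$ and every nonempty $I\subseteq[T]$, with probability at least $1-\delta$,*

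$$\inf_{f\in V}G_T(f)\ \ge\ \sum_{t\in I}\mathrm{OPT}_t-c\,\sqrt{\kappa(I)\,d\,T}\;\log^{7/2}\frac{8pT}{\varepsilon\delta}, \tag{4}$$

*where $c$ is a universal constant.*

The gate is not told $I$, and rounds outside $I$ may carry any planted inputs. By conditioning, part (b) also covers streams that are independent given a latent process, such as a temporally correlated sequence of domains.

For comparison, suppose that $K$ domains were identified and each supplied all of its $T/K$ inputs in advance. The usual uniform-convergence slack of the $K$ static certificates would total order $\sqrt{KdT}$. Theorem 1 attains this order, up to logarithms, with batch size one and no domain information.

**Theorem 2 (Lower bound).** *For every $d\ge1$ there is a binary accept-or-retain problem satisfying Assumption 1 with the following property. Let $K$ divide $T$, with $T\ge Kd$. For every gate, safe or not, there are an $f\in V$ and an independent stream with $\kappa([T])\le K$ such that*

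$$\sum_{t\le T}\mathrm{OPT}_t-\mathbb E\,G_T(f)\ \ge\ \frac{\sqrt{KdT}}{64(\log T+4)}.$$

We next obtain $V$ from data. Let the labels be binary, and let source and target share a conditional $f^*$ in a known class $\mathcal F$ of pseudo-dimension at most $d$. Let $\widehat R$ be the empirical squared loss on $n$ IID labeled source examples with input law $P$. For a sufficiently large universal $c'$, put

$$\zeta=c'\,\frac{d\log(en)+\log(1/\delta)}n,\qquad V=\Big\{f\in\mathcal F:\widehat R(f)\le\inf_{\mathcal F}\widehat R+\zeta/2\Big\}.$$

Write $\Gamma_t=\mathbb E_{Q_t}\max_{a\in\mathcal M_t(x)}g(x,a,f^*)$ for the gain of an oracle that knows $f^*$. Write $\chi_t=\mathbb E_P(dQ_t/dP)^2$, with $\chi_t=\infty$ if $Q_t\not\ll P$.

**Corollary 1 (From source labels to deployment).** *With probability at least $1-\delta$ over the source sample, the gate satisfies $G_T(f^*)\ge-\varepsilon$ for all $T$ on every stream, and*

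$$\mathrm{OPT}_t\ \ge\ \big(\Gamma_t-\sqrt{8\zeta\chi_t}\big)_+$$

*for every input law and menu. This bound may be substituted in (4) for streams independent of the source sample.*

Overlap with the source affects only the gain. The gate neither assumes nor estimates it. Theorem 2 and Corollary 1 are proved in Appendices D and E.

## 4 Construction of the Gate

First fix a horizon $T$ that is a power of two, and set

$$\lambda=\log\frac{8pT}{\varepsilon\delta},\qquad D=\lceil3d\lambda\rceil,\qquad\beta=900D\lambda,\qquad m=pT.$$

If $T<4D$, always retain the baseline. Assume from now on that $T\ge4D$. We write $Q\phi$ for $\mathbb E_Q\phi$. The *deficit* of a sequence $z$ is

$$\operatorname{def}(z)=\max\Big\{-\sum_{t\in\mathcal J}z_t:\ \mathcal J\subseteq[T]\text{ an interval, possibly empty}\Big\}.$$

**Codes.** On $\mathcal Z=\mathcal X\times[m]$, define the *code* of $f$ by

$$y_f(x,u)=\min\{y:f(\{1,\dots,y\}\mid x)\ge u/m\}.$$

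Let $\tilde g(x,a,f)$ be the gain when the label is $y_f(x,U)$, with $U$ uniform on $[m]$. For $A\subseteq\mathcal Z$, write $A(x)=\#\{u:(x,u)\in A\}/m$. Let $\Delta(f,f')=\{z:y_f(z)\ne y_{f'}(z)\}$. Rounding changes each label probability by at most $1/m$, so

$$|g-\tilde g|\le1/T,\qquad|\tilde g(x,a,f)-\tilde g(x,a,f')|\le2\Delta(f,f')(x). \tag{5}$$

Two conditionals *agree at $x$* if $\Delta(f,f')(x)=0$. By Sauer's lemma, the codes have at most $(2Tpm+1)^d\le e^D$ restrictions to any $2T$ inputs.

### 4.1 Containers from the unlabeled past

Fix a power of two $L$ with $4D\le L\le T$, and split time into blocks of length $L$. At the start of a block $B=\{N+1,\dots,N+L\}$, draw fresh independent pairs $(i_k,u_k)$, $k\le2T$, uniformly from $[8T]\times[m]$. Put $z_k=(x_{i_k},u_k)$ if $i_k\le N$. Otherwise let $z_k$ be a dummy point belonging to no set.

Call $z_1,\dots,z_T$ the *anchors* and $z_{T+1},\dots,z_{2T}$ the *probes*. Let $U_B=[N]\setminus\{i_1,\dots,i_{2T}\}$ be the set of unused past rounds. Let $\mathcal D_B$ consist of the sets $\Delta(f,f')$, with $f,f'\in V$, that contain no anchor.

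For finite $F\subseteq\mathcal Z$ and $0\le k\le T$, define

$$r_k(F)=\max\big\{\#\{1\le l\le k:z_{T+l}\in A\}:\ F\subseteq A\in\mathcal D_B\big\},$$

$$Y_k(F)=\{z:r_k(F\cup\{z\})=r_k(F)\ge0\},$$

where $\max\emptyset=-\infty$. If $r_T(\emptyset)\le5D$, the *container* of $F$ is

$$C_F=\{z:z\in Y_k(F)\text{ for at least }T/2\text{ indices }k\in\{0,\dots,T-1\}\}. \tag{6}$$

Otherwise set $C_F=\mathcal Z$.

A *schedule* is a set $\Sigma\subseteq B\times[m]$ with $|\Sigma|\le10D$. There are at most $(Lm+1)^{10D}\le e^{20D\lambda}$ schedules. Let $C_{t,\Sigma}$ be the container of $\{(x_s,u):(s,u)\in\Sigma,\ s<t\}$. It is determined before $x_t$ arrives.

**Lemma 1 (Containers).** *(a) On every stream and for all coins, each $A\in\mathcal D_B$ has a schedule $\Sigma$ such that $A(x_t)\le C_{t,\Sigma}(x_t)$ on all but at most $10D$ rounds of $B$.*

*(b) On an independent stream, with probability at least $1-2e^{-D}$,*

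$$\sum_{s\in U_B}Q_sC_{t,\Sigma}\le\beta\qquad\text{for all schedules }\Sigma\text{ and all }t\in B.$$

A point outside the container lowers the average of the $r_k$ when added to $F$, which can happen only a few times. A probe in $Y_k(F)$ raises the probe count, which can also happen only a few times. Neither argument needs to know which past inputs were planted.

### 4.2 A base gate at scale $L$

Let $J=\log_2(T/L)$. At round $t$, let $B_0\subset\dots\subset B_J=[T]$ be the dyadic blocks containing $t$, with $|B_j|=2^jL$. A *level-$j$ cell* is an equivalence class of $V$ under agreement at all inputs preceding $B_j$. Each level has at most $e^D$ cells. Fix a representative $f_W$ of each cell $W$.

The cells form a tree with root $V$. For $j\ge1$, the children of a level-$j$ cell are the level-$(j-1)$ cells it contains. The children of a level-$0$ cell $W$ are leaves $(W,\Sigma)$, one for each schedule. The *period* of a level-$j$ node is $B_{j-1}$, or $B_0$ if $j=0$. Its children do not change during a period.

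Each internal node $W$ keeps a distribution $\pi_t(\cdot\mid W)$ on its $n_W$ children, reset to uniform at the start of each period. Put $\eta_j=2^{-j-1}$. For an input $x$ and prediction $a$, define *quotes* in $[-1,1]$ by

$$q(W,\Sigma)=\max\{-1,\ \tilde g(x,a,f_W)-2C_{t,\Sigma}(x)\},$$

$$q(W)=-\frac1{\eta_j}\log\sum_{W'}\pi_t(W'\mid W)\,e^{-\eta_jq(W')}\qquad\text{at level }j. \tag{7}$$

Let $q_t(x,a)$ be the root quote, and put

$$v_t=\max\Big\{0,\ \max_{a\in\mathcal M_t(x_t)}q_t(x_t,a)\Big\}.$$

If $v_t=0$, the base gate proposes $a_t=h_0(x_t)$ and leaves its weights unchanged. Otherwise the round is *active*. The base gate proposes a maximizer $a_t$ and, using the quotes at $(x_t,a_t)$, updates every node by

$$\pi_{t+1}(W'\mid W)=\Big(1-\frac1T\Big)\pi_t(W'\mid W)\,e^{\eta_j(q(W)-q(W'))}+\frac1{Tn_W}. \tag{8}$$

**Proposition 2 (Validity on intervals).** *On every stream, for all coins and all $f\in V$,*

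$$\operatorname{def}\big((g(x_t,a_t,f)-v_t)_t\big)\le80D\lambda T/L.$$

**Proposition 3 (Power on intervals).** *Fix an independent stream and a nonempty $I\subseteq[T]$. Put $\kappa=\kappa(I)$ and $b_t=\mathbf 1\{t\in I\}\mathrm{OPT}_t$. With probability at least $1-6T^2e^{-D}$,*

$$\operatorname{def}(v-b)=O\big(\lambda\kappa L+\lambda\sqrt{\kappa DT}\big).$$

### 4.3 Combining the scales

Simulate one base gate for each $L_i=T/2^{i-1}\ge4D$, indexed by $i=1,\dots,i_{\max}$. Denote its outputs by $a_{t,i}$ and $v_{t,i}$, and put $H_i=80D\lambda T/L_i$. Let $S=\lceil\log_2(\sum_iH_i/\varepsilon)\rceil$. Both $S$ and $i_{\max}$ are $O(\lambda)$.

Let $\rho_{t,0}$ be the point mass at $h_0(x_t)$, and let $\bar v_{t,0}=0$. Identifying a prediction with its point mass, define

$$\rho_{t,i}=w_{t,i}\,a_{t,i}+(1-w_{t,i})\rho_{t,i-1},\qquad\bar v_{t,i}=w_{t,i}v_{t,i}+(1-w_{t,i})\bar v_{t,i-1}.$$

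The weight $w_{t,i}$ starts at $2^{-S}$. A *stage* is a maximal run of rounds on which it is constant. The weight doubles after round $t$ if it is below one and

$$\sum_{s\in\mathcal J}(v_{s,i}-\bar v_{s,i-1})\ge2H_i \tag{9}$$

for some interval $\mathcal J$ in the current stage ending at $t$. The gate deploys $\rho_t=\rho_{t,i_{\max}}$.

**Lemma 2 (Combination).** *Fix $f\in V$ and any real sequence $b$. Put*

$$\alpha_i=\operatorname{def}(v_{\cdot,i}-b),\qquad\sigma_i=\operatorname{def}(\bar v_{\cdot,i}-b),\qquad R_i=\max_{0\le\tau\le T}\sum_{t\le\tau}\{b_t-g(x_t,\rho_{t,i},f)\}.$$

*Then, for $i\ge1$,*

$$\sigma_i\le\sigma_{i-1}+\alpha_i,\qquad R_i\le R_{i-1}+2^{-S}H_i+\sigma_{i-1}+2\alpha_i, \tag{10}$$

$$\sigma_i\le\alpha_i+S(2H_i+1),\qquad R_i\le\sigma_i+2H_i. \tag{11}$$

Appendices A–C prove these four statements.

*Proof of Theorem 1.* First keep the horizon fixed. Take $b=0$. All $v_{t,i}$ and $\bar v_{t,i}$ are nonnegative, so every $\alpha_i$ and $\sigma_i$ vanishes. Since $R_0=0$, (10) gives $R_{i_{\max}}\le2^{-S}\sum_iH_i\le\varepsilon$. This proves safety on every prefix.

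Now take $b_t=\mathbf 1\{t\in I\}\mathrm{OPT}_t$ and $\kappa=\kappa(I)$. If $T<16\kappa D$, then $\sum_tb_t\le T\le4\sqrt{\kappa DT}$, so safety already gives (4). This includes the case $T<4D$.

Otherwise choose $i^*$ with $\sqrt{DT/\kappa}\le L_{i^*}<2\sqrt{DT/\kappa}$. Proposition 3 holds at all scales except with probability $6T^3e^{-D}\le\delta$. On this event, $H_{i^*}$ and all $\alpha_i$ with $i\ge i^*$ are $O(\lambda\sqrt{\kappa DT})$. Apply (11) at $i^*$ and (10) above $i^*$. This gives $\sigma_i=O(\lambda^2\sqrt{\kappa DT})$ for $i\ge i^*$, and then

$$R_{i_{\max}}=O(\lambda^3\sqrt{\kappa DT})=O(\lambda^{7/2}\sqrt{\kappa dT}).$$

The event does not depend on $f$, and the bound covers every prefix.

Finally, restart on epochs of lengths $2^k$, $k\ge0$, with parameters $\varepsilon2^{-k-1}$ and $\delta2^{-k-1}$. Harms sum to at most $\varepsilon$, and failure probabilities sum to at most $\delta$. Every epoch meeting $[T]$ has length at most $T$. Apply the bound above to its intersection with $I$, or apply safety if the intersection is empty. Since $\kappa$ is monotone in $I$, summing a geometric series proves (4). ∎

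## 5 Related Work and Limitations

The baseline-relative formulation of TTA that we use is due to Ariq et al. (2026). The benchmark (2) is robust baseline regret in the sense of Petrik et al. (2016). Other recent approaches raise risk alarms (Schirmer et al., 2025), audit successive updates using fresh labeled traffic (Balachandran, 2026), or calibrate a gate on labeled shift domains (*When Should Models Adapt?*, 2026).

Goldwasser et al. (2020) and Kalai and Kanade (2021) handle arbitrary unlabeled test inputs for VC classes, but see the whole test set before deciding. The sequential injection model (Goel et al., 2023; Edelman and Goel, 2026; Yu and Blanchard, 2026; Blanchard et al., 2026; Montasser, 2026) permits planted inputs, but has label feedback and a single clean law. Its mistake–abstention lower bounds do not conflict with Theorem 1(a), because gains offset losses in (1).

The closest rate is the $\widetilde O(\sqrt{dT/\sigma})$ regret of Blanchard (2025) for $\sigma$-smooth streams with an unknown base measure. That result allows adaptively chosen input laws, but uses feedback on every round and requires every round to be smooth. To our knowledge, no earlier result attains (2) online for all classes of finite pseudo-dimension without labels or knowledge of the domains, with or without safety.

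Several ingredients are established. The tree of cells follows Blanchard (2025). Responding to a no-regret learner over $V$ is the approachability method (Blackwell, 1956), and (8) is fixed share (Herbster and Warmuth, 1998). Schedules follow the expert construction of Ben-David et al. (2009). Lemma 1(a) is a potential argument in the spirit of Goel et al. (2023), and containers for halfspaces appear in Braverman et al. (2021). Lemma 5 is a delayed form of the coverability argument of Xie et al. (2023). Section 4.3 builds on Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). The sorted stream in Proposition 1 reflects an obstruction found by Mannor et al. (2009). Tree classes also underlie the lower bound of Edelman and Goel (2026).

The guarantees concern Gibbs loss and require the true conditional to lie in $V$. If the conditional at round $t$ is within total variation $\eta^{(t)}$ of a fixed $f\in V$, the bounds worsen by at most $2\sum_t\eta^{(t)}$; unlabeled data cannot verify such a budget. Safety holds for streams that react to earlier inputs or decisions, but Theorem 1(b) makes no claim for them. For online-learnable $V$, such as finite sets, approachability alone gives a regret bound without $\kappa$. Theorem 2 shows that finite pseudo-dimension does not allow this. The gate maintains exponentially many weights, and we do not claim a numerically useful certificate for current deep networks.

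## 6 Conclusion

Baseline-relative certification extends from one IID batch to arbitrary continual streams. Without target labels, a gate can limit its lifetime harm to any positive amount. On independent streams, the same gate approaches the best certifiable improvement in the hidden domains at the minimax rate, up to logarithms. Whether an optimization oracle for $V$ suffices to attain these guarantees efficiently remains open.

# Appendices

## A Containers and Concentration

**Lemma 3.** *Let $Z_k\in[0,1]$ be a finite adapted sequence with conditional means $\mu_k$. For $y>0$, each of the inequalities*

$$\sum_k\mu_k\le2\Big(\sum_kZ_k+y\Big),\qquad\sum_kZ_k\le2\sum_k\mu_k+y$$

*holds with probability at least $1-e^{-y}$.*

*Proof.* By convexity, the conditional expectations of $e^{-Z_k}$ and $e^{Z_k}$ are at most $e^{-\mu_k/2}$ and $e^{2\mu_k}$, respectively. Apply Markov's inequality to the two resulting supermartingales. ∎

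*Proof of Lemma 1(a).* The claim is immediate if all containers equal $\mathcal Z$, so suppose $r_T(\emptyset)\le5D$. Start with $F=\emptyset$ and scan the block. If at round $t$ some $(x_t,u)$ lies in $A\setminus C_F$, add one such point to $F$ and add $(t,u)$ to $\Sigma$.

We always have $F\subseteq A$, so all $r_k(F)$ are nonnegative. Adding a point cannot increase any $r_k(F)$. Since the added point lies outside $C_F$, more than $T/2$ of the integers $r_0(F),\dots,r_{T-1}(F)$ decrease. Their sum starts at no more than $5DT$, so there are at most $10D$ additions. On every other round, $A(x_t)\le C_{t,\Sigma}(x_t)$. ∎

*Proof of Lemma 1(b).* First condition on the inputs. The sets $\Delta(f,f')$ have at most $e^{2D}$ restrictions to the past. For each restriction, the membership indicators of $z_1,\dots,z_{2T}$ are exchangeable. Given that $j$ indicators equal one, the probability that all $j$ belong to probes is at most $2^{-j}$. Hence

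$$\Pr\{r_T(\emptyset)>5D\}\le e^{2D}2^{-5D}\le e^{-D}. \tag{12}$$

Now remove the conditioning. Fix a schedule $\Sigma$ and put $F=\{(x_s,u):(s,u)\in\Sigma\}$. Let $\mathcal G_k$ be generated by the inputs in $B$ and by $(i_l,u_l,z_l)_{l\le T+k}$. Both $F$ and $\mathcal D_B$ are determined by $\mathcal G_0$, and $Y_k(F)$ is determined by $\mathcal G_k$.

For $0\le k<T$, let $Z_{k+1}=\mathbf 1\{z_{T+k+1}\in Y_k(F)\}$. If $Z_{k+1}=1$, some set attaining $r_k(F)$ contains the new probe, so $r_{k+1}(F)=r_k(F)+1$. Thus $\sum_kZ_k\le r_T(\emptyset)$.

Given $\mathcal G_k$, any past input $x_s$ whose index has not yet been drawn still has law $Q_s$. Every $s\in U_B$ is such an index. Therefore

$$\mathbb E[Z_{k+1}\mid\mathcal G_k]\ge\frac1{8T}\sum_{s\in U_B}Q_sY_k(F).$$

Apply Lemma 3 with $y=20D\lambda+D$, and take a union bound over schedules. The failure probability is at most $e^{-D}$. Outside this event and the event in (12), definition (6) gives

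$$\sum_{s\in U_B}Q_sC_F\le\frac2T\sum_{k<T}\sum_{s\in U_B}Q_sY_k(F)\le32(5D+y)\le\beta.$$

A subset of a schedule is a schedule, so this covers every $C_{t,\Sigma}$. ∎

**Lemma 4 (Agreement).** *Fix $N\le T$ and an independent stream. With probability at least $1-2e^{-D}$, all $f,f'\in V$ that agree at $x_1,\dots,x_N$ satisfy $\sum_{s\le N}Q_s\Delta(f,f')\le\beta$.*

*Proof.* Draw independent copies $x_s'\sim Q_s$. Suppose a violating pair exists, and fix one. By Lemma 3 with $y=1$, with conditional probability at least $1/2$,

$$\sum_{s\le N}\Delta(f,f')(x_s')\ge\beta/2-1\ge5D.$$

The pair then agrees at every $x_s$ and disagrees at $5D$ or more of the $x_s'$.

Swap each $x_s$ with $x_s'$ independently with probability $1/2$. This preserves the joint law. For each of the at most $e^{2D}$ pairs of restrictions to the $2N$ inputs, the last event has probability at most $2^{-5D}$ over the swaps. A violation therefore has probability at most $2e^{2D}2^{-5D}\le2e^{-D}$. ∎

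Fix $I$, and let $\nu$ be the measure with $d\nu/d\mu=\max_{t\in I}dQ_t/d\mu$. Its total mass is $\kappa=\kappa(I)$. Put $\omega_t=dQ_t/d\nu\in[0,1]$ for $t\in I$, and $\omega_t=0$ otherwise.

**Lemma 5 (Delayed coverage).** *Split time into blocks of length $\Lambda\ge1$. Let $\Omega_t$ be the sum of $\omega_s$ over the rounds preceding the block of $t$. If functions $\phi_t:\mathcal X\to[0,1]$ satisfy $\int_{\{\Omega_t\ge\Lambda\}}\phi_t\Omega_t\,d\nu\le4\beta$ for every $t$, then*

$$\sum_{t\in I}Q_t\phi_t\le2\kappa\Lambda+\sqrt{8\kappa\beta T\log T}.$$

*Proof.* Put $\Omega_t^+=\sum_{s\le t}\omega_s\le\Omega_t+\Lambda$. At each $x$, the rounds with $\Omega_t<\Lambda$ have total $\omega_t$ at most $2\Lambda$. They contribute at most $2\kappa\Lambda$.

On the other rounds, $\Omega_t\ge\Omega_t^+/2$ and $\Omega_{t-1}^+\ge1$. Hence

$$\frac{\omega_t^2}{\Omega_t}\le\frac{2\omega_t}{\Omega_t^+}\le2\log\frac{\Omega_t^+}{\Omega_{t-1}^+},$$

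and these terms sum to at most $2\log T$. Write $\phi_t\omega_t=(\phi_t\sqrt{\Omega_t})(\omega_t/\sqrt{\Omega_t})$. By Cauchy–Schwarz and $\phi_t^2\le\phi_t$, the contribution of these rounds is at most $\sqrt{4\beta T}\sqrt{2\kappa\log T}$. ∎

## B Analysis of the Base Gate

*Proof of Proposition 2.* On inactive rounds, both the gain and $v_t$ are zero. On an active round, (8) and $\log(1-1/T)\ge-2/T$ give

$$\eta_j\{q(W)-q(W')\}\le\log\frac{\pi_{t+1}(W'\mid W)}{\pi_t(W'\mid W)}+\frac2T.$$

Here $\pi_{t+1}$ is taken before any reset. All weights lie in $[1/(Tn_W),1]$. Summing over the active rounds of any interval within one period gives

$$\sum\{q(W)-q(W')\}\le\frac{\log(Tn_W)+2}{\eta_j}\le\frac{\log n_W+D}{\eta_j}. \tag{13}$$

Fix $f$, and at each round follow the path of cells containing it. For its level-$0$ cell $W$, the set $\Delta(f,f_W)$ contains no anchor, so it belongs to $\mathcal D_{B_0}$. Complete the path with the schedule from Lemma 1(a). By (5), the leaf quote is at most $\tilde g(x_t,a_t,f)$, except on at most $10D$ rounds per block. On those rounds the excess is at most two.

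Fix an interval and sum the differences of quotes along this path.

- Level $j\ge1$ has $2^{J-j+1}$ periods. By (13), it contributes at most $2^{J-j+1}\cdot2D\cdot2^{j+1}=8D2^J$.
- Level $0$ contributes at most $2^J(40D\lambda+2D)$.
- The exceptional leaf rounds contribute at most $20D2^J$.
- Replacing $\tilde g$ by $g$ contributes at most one.

Since $J\le2\lambda$ and $2^J=T/L$, the total is at most $80D\lambda T/L$. ∎

*Proof of Proposition 3.* **Step 1: a lower bound on the quote.** At round $t$, draw a path $(W_J,\dots,W_0,\Sigma)$ according to $\pi_t$, and write $\mathsf E$ for expectation over this path. Its law is fixed before $x_t$ arrives. Define

$$\phi_{t,0}(x)=\mathsf E\,C_{t,\Sigma}(x),\qquad\phi_{t,j}(x)=\mathsf E\,\Delta(f_{W_0},f_{W_j})(x)\quad(j\ge1).$$

We claim that, for all $x$ and $a$,

$$q_t(x,a)\ge\mathsf E\,\tilde g(x,a,f_{W_0})-13\sum_{j=0}^J2^{-j}\phi_{t,j}(x). \tag{14}$$

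Let $q_{\rm leaf}$ be the quote at the random leaf. For a node $W$, put $\psi(W)=\mathsf E[q_{\rm leaf}\mid W]-q(W)$. This is zero at leaves and nonnegative elsewhere by Jensen's inequality.

Let $W$ have level $j$, let $W'$ be its random child, and put $\theta=\tilde g(x,a,f_W)$. Since $\eta_j|q(W')-\theta|\le1$, the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives

$$q(W)\ge\mathsf E[q(W')\mid W]-\eta_j\,\mathsf E[(q(W')-\theta)^2\mid W].$$

Moreover,

$$(q(W')-\theta)^2\le2|q(W')-\theta|\le2\psi(W')+2\,\mathsf E[\,|q_{\rm leaf}-\theta|\mid W'].$$

It follows that

$$\psi(W)\le(1+2^{-j})\,\mathsf E[\psi(W')\mid W]+2^{-j}\,\mathsf E[\,|q_{\rm leaf}-\theta|\mid W].$$

Iterate this bound, using $\prod_{j\ge1}(1+2^{-j})\le e$. By (5),

$$|q_{\rm leaf}-\tilde g(x,a,f_{W_j})|\le2C_{t,\Sigma}(x)+2\Delta(f_{W_0},f_{W_j})(x).$$

Thus the root satisfies $\psi\le4e\,\phi_{t,0}+2e\sum_{j\ge1}2^{-j}\phi_{t,j}$. Since $\mathsf E\,q_{\rm leaf}\ge\mathsf E\,\tilde g(x,a,f_{W_0})-2\phi_{t,0}$ and $2+4e<13$, this proves (14).

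**Step 2: comparison with the benchmark.** For any predictor $\rho$ in (2), $v_t$ is at least the average of $q_t(x_t,a)$ over $a\sim\rho(x_t)$. The mixture of conditionals in (14) is supported on $V$ and does not depend on $x$ or $a$. Integrating over $Q_t$ and optimizing over $\rho$ therefore gives

$$\mathbb E[v_t\mid\text{past}]\ge\mathrm{OPT}_t-\frac1T-13\sum_{j=0}^J2^{-j}Q_t\phi_{t,j}.$$

For $t\notin I$, use $v_t\ge0$ instead. By Azuma–Hoeffding, except with probability $T^2e^{-2D}$, the sum of $\mathbb E[v_t\mid\text{past}]-v_t$ over every interval is at most $\sqrt{DT}$. On this event,

$$\operatorname{def}(v-b)\le1+\sqrt{DT}+13\sum_{j=0}^J2^{-j}\sum_{t\in I}Q_t\phi_{t,j}. \tag{15}$$

**Step 3: levels $j\ge1$.** Lemma 4 holds for all $N$ except with probability $2Te^{-D}$. Both $f_{W_0}$ and $f_{W_j}$ lie in $W_j$, so they agree before $B_j$. Hence the sum of $Q_s\phi_{t,j}$ over rounds $s$ preceding $B_j$ is at most $\beta$. Lemma 5 with $\Lambda=2^jL$ yields

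$$\sum_{t\in I}Q_t\phi_{t,j}\le2^{j+1}\kappa L+\sqrt{8\kappa\beta T\log T}. \tag{16}$$

**Step 4: level $0$.** Lemma 1(b) holds in all blocks except with probability $2Te^{-D}$. It controls only unused rounds, so we show that these carry enough weight. Take $\Lambda=L$, and for $t\in B$ define

$$E_t=\Big\{x:\sum_{s\in U_B}\omega_s(x)<\Omega_t(x)/2-D\Big\}.$$

For fixed $x$, the used rounds have weight at most $\sum_{k:\,i_k\le N}\omega_{i_k}(x)$. This is a sum of $2T$ independent variables in $[0,1]$ with total mean $\Omega_t(x)/4$. Lemma 3 gives $\Pr(x\in E_t)\le e^{-D}$. By Fubini's theorem and Markov's inequality, $\sum_{t\in I}Q_t(E_t)\le1$ except with probability $Te^{-D}$.

If $x\notin E_t$ and $\Omega_t(x)\ge L\ge4D$, then $\Omega_t(x)\le4\sum_{s\in U_B}\omega_s(x)$. By Lemma 1(b), the functions $\phi_{t,0}\mathbf 1_{E_t^c}$ therefore satisfy the hypothesis of Lemma 5. Thus (16) also holds for $j=0$, with one added to its right side.

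Substitute these bounds in (15), using $J=O(\lambda)$ and $\beta=O(D\lambda)$. The failure probabilities total at most $6T^2e^{-D}$. ∎

## C Proof of the Combination Lemma

The deficit is subadditive. For weights $w_t\in[0,1]$,

$$\sum_tw_tz_t=\int_0^1\sum_{t:\,w_t>s}z_t\,ds.$$

If $w$ is monotone, each inner index set is an interval, so $\operatorname{def}(wz)\le\operatorname{def}(z)$. If $w$ is nonincreasing, each inner set is a prefix. Multiplication by $w$ then preserves any nonpositive lower bound that holds for all prefix sums.

Suppress $t$, and write $g_i=g(x_t,a_{t,i},f)$ and $\bar g_i=g(x_t,\rho_{t,i},f)$. The identity

$$\bar v_i-b=w_i(v_i-b)+(1-w_i)(\bar v_{i-1}-b)$$

proves the first inequality in (10). Similarly,

$$\bar g_i-b=w_i(g_i-b)+(1-w_i)(\bar g_{i-1}-b).$$

Every prefix sum of the second term is at least $-R_{i-1}$.

For the first term, consider a completed stage. On its terminal interval satisfying (9), the sum of $v_i-b$ is at least $2H_i-\sigma_{i-1}$. On the rest of the stage it is at least $-\alpha_i$. By Proposition 2, the sum of $g_i-b$ over the whole stage is at least $H_i-\sigma_{i-1}-\alpha_i$. On any initial part of a stage, that sum is at least $-H_i-\alpha_i$.

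Suppose a prefix ends in a stage of weight $w\le1$. The weights of the earlier stages sum to $w-2^{-S}$. The prefix sum of $w_i(g_i-b)$ is therefore at least

$$(w-2^{-S})(H_i-\sigma_{i-1}-\alpha_i)-w(H_i+\alpha_i)\ge-2^{-S}H_i-\sigma_{i-1}-2\alpha_i.$$

This proves (10).

For (11), write $\bar v_i-b=(v_i-b)+(1-w_i)(\bar v_{i-1}-v_i)$. At most $S$ stages have weight below one. Within each, every interval sum of $v_i-\bar v_{i-1}$ is at most $2H_i+1$, because the stage ends as soon as (9) holds and each summand is at most one. This proves the bound on $\sigma_i$.

Finally, $\bar g_i-\bar v_i=w_i(g_i-v_i)+(1-w_i)(\bar g_{i-1}-\bar v_{i-1})$. Proposition 2 and induction give $\operatorname{def}(\bar g_i-\bar v_i)\le\sum_{l\le i}H_l\le2H_i$. Hence $R_i\le\sigma_i+2H_i$. ∎

## D Proof of the Lower Bound

Let $\mathcal X$ consist of pairs $(i,s)$, where $i\in[d]$ and $s$ is a nonempty finite binary string. For eventually zero binary sequences $\theta_1,\dots,\theta_d$, put

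$$f_\theta(1\mid(i,s))=\tfrac34\,\mathbf 1\{s\text{ is a prefix of }\theta_i\}.$$

Let $V$ contain all these conditionals. Branches of a tree cannot shatter two nodes, so Assumption 1 holds with dimension $d$. Use labels $\{0,1\}$, zero–one loss, baseline $1$ and candidate $0$. Acceptance gains $-1/2$ on the branches $\theta_i$ and $1$ elsewhere.

**The streams.** Set $N=T/K$, $r=2\log T+8$ and $\gamma=\sqrt{d/N}/(2r)$. For $i\le d$ and $k\le K$, independently draw a uniform bit $\theta_{ik}$ and a variable $\xi_{ik}\sim\mathrm{Bernoulli}(1/8)$. Set the remaining bits of $\theta_i$ to zero.

There are $K$ phases, each of length $N$. In phase $k$, an input is generated by choosing $i$ uniformly and then choosing one of the two children of the length-$(k-1)$ prefix of $\theta_i$. The child on the branch has probability $1/2+\xi_{ik}\gamma$. Given $(\theta,\xi)$, the stream is independent and $\kappa([T])\le K$.

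In tree $i$, a predictor that knows the phase law can accept conditional mass $1/2-\xi_{ik}\gamma$ at each child. Every member of $V$ has at most one of the two children on its branch. This predictor thus guarantees conditional gain $1/4-\xi_{ik}\gamma/2$. Always accepting has conditional gain $1/4-3\xi_{ik}\gamma/2$ under $f_\theta$.

Let $Z^{\rm on}_{ik}$ and $Z^{\rm off}_{ik}$ be the gate's total retention probabilities at the two children during phase $k$. Given $(\theta,\xi)$,

$$\sum_t\mathrm{OPT}_t-\mathbb E\,G_T(f_\theta)\ge\sum_{i,k}\Big\{\frac{\xi_{ik}\gamma N}d+\mathbb E\big[Z^{\rm off}_{ik}-\tfrac12Z^{\rm on}_{ik}\big]\Big\}. \tag{17}$$

**One summand.** Fix $(i,k)$ and condition on all parameters other than $(\theta_{ik},\xi_{ik})$. Put $Z=Z^{\rm on}_{ik}+Z^{\rm off}_{ik}\in[0,N]$.

If $\xi_{ik}=0$, the transcript through phase $k$ has a law $P_0$ that does not depend on $\theta_{ik}$. Averaging over that bit, the summand equals $\mathbb E_0Z/4$.

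If $\xi_{ik}=1$, let $P_1$ be the law of this transcript for either value of $\theta_{ik}$, and put $\mathcal L=dP_1/dP_0$. Since $2\gamma r\le1$,

$$\mathbb E_0\mathcal L^r=\Big[1+\frac1d\Big(\frac{(1+2\gamma)^r+(1-2\gamma)^r}2-1\Big)\Big]^N\le\exp\Big\{\frac Nd\big(\cosh(2\gamma r)-1\big)\Big\}\le e.$$

Splitting according to whether $\mathcal L\le e$ gives

$$\mathbb E_1Z\le e\,\mathbb E_0Z+Ne^{2-r}\le e\,\mathbb E_0Z+\frac{\gamma N}d.$$

The last step uses $Ne^{2-r}\le e^{-6}/T\le1/(2r)\le\gamma N/d$. In this case the summand is at least $\gamma N/(2d)-(e/2)\mathbb E_0Z$.

The average of the summand is consequently at least

$$\frac7{32}\,\mathbb E_0Z+\frac{\gamma N}{16d}-\frac e{16}\,\mathbb E_0Z\ \ge\ \frac{\gamma N}{16d}.$$

Summing over the $dK$ pairs in (17) gives $\sqrt{KdT}/(32r)$. Some fixed $(\theta,\xi)$ attains at least this average, which proves Theorem 2. ∎

## E The Source Confidence Set

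Identify a binary conditional with its probability of label $1$. We use the standard least-squares deviation bound (Györfi et al., 2002, Theorem 11.4, combined with the covering bound from Theorem 9.4). For a sufficiently large universal $c'$, it states that with probability at least $1-\delta$,

$$\|f-f^*\|_{L^2(P)}^2\le2\{\widehat R(f)-\widehat R(f^*)\}+\zeta\qquad\text{for all }f\in\mathcal F.$$

The left side is nonnegative, so $f^*\in V$ on this event. Theorem 1(a) then gives safety for $f^*$, even on streams chosen with knowledge of the source sample.

Every $f\in V$ also satisfies $\|f-f^*\|_{L^2(P)}^2\le2\zeta$. Use the oracle predictor in (2). Its expected gain under $f$ differs from $\Gamma_t$ by at most

$$2Q_t|f-f^*|\le2\sqrt{2\zeta\chi_t},$$

by Cauchy–Schwarz. Together with $\mathrm{OPT}_t\ge0$, this proves Corollary 1. ∎
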